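\documentclass[aps, prx, twocolumn, amssymb]{revtex4-2}
\usepackage{amsmath, amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\FB}{\textnormal{\textsc{FindBest}}}
\newcommand{\KNN}{\textnormal{\textsc{FindKNN}}}
\newcommand{\Sieve}{\textnormal{\textsc{Sieve}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{A short proof of subquadratic network reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  A sparse network on $N$ nodes can be inferred from data by repeatedly updating
  its $\kappa N$ most promising couplings. Peixoto showed that a recursive
  search for these couplings takes time $O(\kappa^{3/2}N^{3/2}\log N)$, provided
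  that its nearest neighbor subroutine runs in the conjectured log-linear time.
  Here we prove this theorem, for the same search and under the same hypothesis,
  without a recurrence or a worst-case recursion: each level costs in proportion
  to the number of neighbors it requests, and this number grows geometrically up
  to a fixed cap. We also show that subquadratic reconstruction needs no
  recursion at all, since a variant with a single neighbor search takes time
  $O(N^{3/2}\sqrt{\log N})$ for fixed $\kappa$. For a second variant with exact
  neighbors, one inequality covers regular, geometric and Zipf degree
  distributions.
\end{abstract}

\maketitle

\section{Introduction}

The couplings of an interacting system often have to be inferred from its
observed behavior. Standard examples are the estimation of a sparse precision
matrix~\cite{friedman} and the inverse Ising problem~\cite{nguyen}. With $N$
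nodes there are $\binom N2$ possible couplings, so a method that visits all of
them takes quadratic time, however few turn out to be nonzero.

Peixoto~\cite{peixoto} avoids this cost with a greedy coordinate descent (GCD)
that updates only $m=\kappa N$ couplings per iteration. These are selected by a
function \FB, which combines a recursive closest pairs algorithm of Lenhof and
Smid~\cite{lenhof} with the NNDescent neighbor search of Dong, Charikar and
Li~\cite{dong}. The main theorem of Ref.~\cite{peixoto} (theorem~3 there) states
that \FB{} takes time $O(\kappa^{3/2}N^{3/2}\log N)$ if NNDescent is as fast as
conjectured by Baron and Darling~\cite{baron1,baron2}. Its proof, the only one
we know of, is adapted from Ref.~\cite{lenhof}. It unrolls a recurrence for the
running time, rewrites the result in terms of the fraction of nodes surviving at
each level, shows by counting arcs that this fraction at least halves, and then
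computes the depth and the cost of the recursion in which it halves exactly.

In this work we keep the arc count from that proof and dispense with the other
steps. The change is to follow the number $k$ of requested neighbors instead of
the number of nodes. In this variable the cost of a level is linear, and the
stopping rule is an upper bound. Neither the depth of the recursion nor its
worst case has to be found, and the rounding of $k$ is accounted for exactly.

We define the algorithm and the hypothesis in Sec.~\ref{sec:setup}, and give the
entire proof of the main theorem in Sec.~\ref{sec:main}. Nothing after that is
needed for it. In Sec.~\ref{sec:sieve} we apply the same count to a
non-recursive search, for which we obtain a better worst-case bound, as well as
the degree-dependent bounds that Ref.~\cite{peixoto} states for \FB.
Sec.~\ref{sec:conclusion} concludes, and appendix~\ref{app:tight} explains why
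two of those bounds call for a change of algorithm.

\section{Reconstruction scenario and the candidate search}\label{sec:setup}

The goal is to maximize a posterior $\pi(W)$ over symmetric matrices $W$ indexed
by $\cV=\{1,\dots,N\}$. An iteration of GCD gives each pair of nodes the score
$d(i,j)=-\max_{W_{ij}}\pi(W)$, searches for $m=\kappa N$ pairs of low score, and
optimizes the corresponding entries one at a time. Here $m$ is an integer with
$1\le m\le\binom N2$. As in Ref.~\cite{peixoto}, computing a score or updating
an entry takes constant time. Otherwise $d$ may be any symmetric function.

We order the pairs by increasing score, resolving ties by any fixed rule, such
as lexicographic order. The $m$ \emph{best} pairs of a set are its first $m$, or
all of them if there are fewer. An arc $(i,j)$ \emph{lies on} the pair
$\{i,j\}$, and arcs are ranked by the pairs on which they lie.

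For $1\le k<|\cS|$, the subroutine $\KNN(k,\cS,d)$ returns a loopless digraph on
$\cS$ in which every node has $k$ distinct out-neighbors. The hypothesis of
Ref.~\cite{peixoto} is that it does so in time
\begin{equation}\label{eq:H}
  O(k^2|\cS|\log|\cS|). \tag{H}
\end{equation}
We call \KNN{} \emph{exact} if the arcs leaving each node $i$ lie on the $k$
best pairs of $\cS$ that contain $i$. The main theorem does not assume this.
Algorithm~\ref{alg:fb} restates the search of Refs.~\cite{lenhof,peixoto}.

\begin{algorithm}[H]
  \caption{$\FB(m,\cS,d)$}\label{alg:fb}
  \begin{algorithmic}
    \If{$|\cS|^2\le 4m$}
      \State \Return the $m$ best pairs of $\cS$, found exhaustively
    \EndIf
    \State $k\gets\lceil 4m/|\cS|\rceil$
    \State $G\gets\KNN(k,\cS,d)$
    \State $\cD^+\gets$ the $2m$ best arcs of $G$
    \State $\cD\gets$ the pairs on which these arcs lie
    \State $\cS'\gets$ the nodes whose $k$ outgoing arcs all lie on $\cD$
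    \State \Return the $m$ best pairs of $\cD\cup\FB(m,\cS',d)$
  \end{algorithmic}
\end{algorithm}

Rounding can produce $k=|\cS|$, which is one neighbor more than exists. In this
case $|\cS|(|\cS|-1)<4m$, and we let the call search exhaustively too. An
exhaustive search therefore never involves more than $2m$ pairs. Other ways of
treating ties are discussed in appendix~\ref{app:ties}.

\section{Algorithmic complexity}\label{sec:main}

\begin{theorem}[Peixoto~\cite{peixoto}]\label{thm:main}
  Under hypothesis~\eqref{eq:H}, $\FB(m,\cV,d)$ takes time
  \begin{equation}\label{eq:main}
    O\big[(N+m^{3/2})\log N\big],
  \end{equation}
  uniformly in $m$ and $d$. For $m=\kappa N$ this is
  $O(\kappa^{3/2}N^{3/2}\log N)$ whenever $\kappa\ge N^{-1/3}$, and in
  particular for every fixed $\kappa>0$.
\end{theorem}

\begin{proof}
  Let $k_0,k_1,\dots$ be the successive values of $k$ passed to \KNN. At level
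  $t$, the $k_t|\cS'|$ arcs leaving $\cS'$ all lie on $\cD$. At most one of them
  is outside $\cD^+$, because the cutoff can separate the two directions of at
  most one pair. Together with the definition of $k_{t+1}$, when it exists, this
  gives
  \begin{equation}\label{eq:key}
    k_t|\cS'|\le 2m+1\le 3m,\qquad k_{t+1}|\cS'|\ge 4m,
  \end{equation}
  so $k_t\le\frac34k_{t+1}$. Since \KNN{} is called only when
  $|\cS|>2\sqrt m$, no $k_t$ exceeds $\lceil2\sqrt m\rceil$. Hence the sequence
  is finite, and
  \begin{equation}\label{eq:sum}
    \sum_t k_t\le 4\lceil2\sqrt m\rceil .
  \end{equation}

  A level takes time $O(k^2|\cS|\log N)$, which also covers sorting its
  $k|\cS|\ge4m$ arcs and merging at most $3m$ pairs. If $k=1$, which happens at
  most once, this is $O(N\log N)$. Otherwise $k|\cS|\le2(k-1)|\cS|<8m$, and it
  is $O(mk\log N)$. Summing with Eq.~\eqref{eq:sum}, and adding $O(m\log N)$ for
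  the exhaustive search, we obtain Eq.~\eqref{eq:main}.
\end{proof}

The term $N$ in Eq.~\eqref{eq:main} matters only if $\kappa$ tends to zero. It
cannot be omitted there, since the first neighbor search outputs at least $N$
arcs.

\begin{corollary}
  Under hypothesis~\eqref{eq:H}, if $\kappa$ is fixed and GCD stops after a
  number of iterations bounded independently of $N$, then the reconstruction
  takes time $O(\kappa^{3/2}N^{3/2}\log N)$.
\end{corollary}

\begin{proof}
  An iteration consists of one call to \FB{} and at most $m$ constant-time
  updates.
\end{proof}

\section{Reconstruction without recursion}\label{sec:sieve}

The count in Eq.~\eqref{eq:key} leaves $O(m/k)$ nodes after a neighbor search,
however $k$ was chosen. We can therefore fix the values of $k$ in advance.
Algorithm~\ref{alg:sieve} does this, and keeps one list of candidates
throughout.

\begin{algorithm}[H]
  \caption{$\Sieve(m,\cV,d)$, for a given schedule of values $k$}
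  \label{alg:sieve}
  \begin{algorithmic}
    \State $\cS\gets\cV$, $\cD\gets\emptyset$
    \For{each $k$ in the schedule, stopping if $k\ge|\cS|$}
      \State $G\gets\KNN(k,\cS,d)$
      \State $\cD\gets$ the $m$ best pairs among $\cD$ and those of $G$
      \State $\cS\gets\{i\in\cS: i\text{ is in at least $k$ pairs of }\cD\}$
    \EndFor
    \State \Return the $m$ best pairs among $\cD$ and all pairs of $\cS$
  \end{algorithmic}
\end{algorithm}

We store $\cD$ in a balanced search tree, with a degree counter for each node.
Each arc is then processed in time $O(\log N)$, so under~\eqref{eq:H} a round of
the loop costs $O(k^2|\cS|\log N)$. The last line costs $O(m+|\cS|^2)$, because
the $m$ smallest of $L$ items can be selected in time $O(L)$~\cite{blum}.

Let $\cA$ be the set of the $m$ best pairs of $\cV$, and let $a_i$ be the number
of them that contain node $i$. The following lemma uses the saturation idea that
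underlies algorithm~\ref{alg:fb}.

\begin{lemma}\label{lem:sieve}
  After a round with parameter $k$ we have $k|\cS|\le2m$. If \KNN{} is exact,
  then each endpoint $i$ of a pair in $\cA\setminus\cD$ is still in $\cS$ and
  has $a_i>k$. In that case \Sieve{} returns $\cA$.
\end{lemma}

\begin{proof}
  The degrees in $\cD$ sum to at most $2m$, which gives the first claim. A pair
  of $\cA$ that appears in some $G$ enters $\cD$ and never leaves. So suppose
  that $\{i,j\}\in\cA$ has not appeared by the end of the round. By induction,
  $i$ and $j$ were both in the set passed to \KNN. By exactness, the $k$ arcs
  leaving $i$ lie on pairs better than $\{i,j\}$. These pairs belong to $\cA$,
  and hence to $\cD$. Thus $i$ stays in $\cS$, and $a_i\ge k+1$.
\end{proof}

\subsection{A single neighbor search}

One round is enough to improve on theorem~\ref{thm:main} for fixed $\kappa$. We
balance its cost against an exhaustive treatment of the nodes of high degree, as
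is commonly done when searching for short cycles~\cite{alon}. Logarithms are in
base two.

\begin{theorem}\label{thm:one}
  Under hypothesis~\eqref{eq:H}, \Sieve{} with the single value
  $k=\lceil(m^2/(N\log N))^{1/4}\rceil$ takes time
  \begin{equation}
    O\big(N\log N+\kappa N^{3/2}\sqrt{\log N}\big).
  \end{equation}
\end{theorem}

\begin{proof}
  Since $m\le\binom N2$ we have $k<N$, so the round is executed. It leaves at
  most $2m/k$ nodes, and the total time is $O(k^2N\log N+m+m^2/k^2)$.
  Substituting $k$ gives the claim.
\end{proof}

\subsection{Data-dependent complexity}

To adapt to unknown degrees $a_i$ we use the standard device of
doubling~\cite{bentley}.

\begin{theorem}\label{thm:degrees}
  Under hypothesis~\eqref{eq:H}, \Sieve{} with the schedule $1,2,4,\dots$ obeys
  the bound of Eq.~\eqref{eq:main}. If \KNN{} is exact, it takes time
  \begin{equation}\label{eq:degrees}
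    O\Big[\Big(N+\sum_i a_i\min(a_i,\sqrt m)\Big)\log N\Big].
  \end{equation}
\end{theorem}

\begin{proof}
  Let $\cS_k$ be the set left by the round with parameter $k$, so that
  $k|\cS_k|\le2m$. If another round follows, then $2k<|\cS_k|$, and so
  $k<\sqrt m$. If not, then $|\cS_k|^2\le2k|\cS_k|\le4m$. The total time is
  therefore
  \[
    O\Big[\Big(N+m+\sum_{k<\sqrt m}k^2|\cS_k|\Big)\log N\Big],
  \]
  where $k$ runs over the executed rounds. Since $k^2|\cS_k|\le2mk$, the first
  claim follows.

  Now let \KNN{} be exact, and let $H_k$ be the sum of those $a_i$ that exceed
  $k/2$. After round $k$, the inequality $|\cD|\le|\cA|$ and
  lemma~\ref{lem:sieve} give
  $|\cD\setminus\cA|\le|\cA\setminus\cD|\le H_k/2$. Summing the degrees in $\cD$
  over $\cS_k$, we find
  \[
    k|\cS_k|\le\sum_{i\in\cS_k}a_i+2|\cD\setminus\cA|
    \le\frac k2|\cS_k|+2H_k .
  \]
  Thus $k|\cS_k|\le4H_k$. As $k$ runs over powers of two,
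  \[
    \sum_{k<\sqrt m}k^2|\cS_k|\le4\sum_{k<\sqrt m}kH_k
    \le16\sum_i a_i\min(a_i,\sqrt m).
  \]
  The last sum is at least $\sum_ia_i=2m$, so it also absorbs the term $m$.
\end{proof}

The three degree distributions treated separately in Ref.~\cite{peixoto} now
reduce to moment estimates. We say that $\cA$ \emph{follows} a distribution $P$
if, for every $a$, the fraction of nodes with $a_i\ge a$ is at most a fixed
multiple of $\sum_{b\ge a}P(b)$. Each positive moment of the degrees is then at
most the same multiple of the corresponding moment of $P$.

\begin{corollary}\label{cor:degrees}
  In theorem~\ref{thm:degrees}, let \KNN{} be exact and let $\kappa$ be bounded
  away from zero. If $\cA$ is regular, or follows the geometric distribution of
  mean $2\kappa$, the time is $O(\kappa^2N\log N)$. If it follows the Zipf
  distribution $P(a)\propto a^{-\alpha}$ with fixed $\alpha>2$ and mean
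  $2\kappa$, the time is $O(N^{1+1/[2(\alpha-1)]}\log N)$.
\end{corollary}

\begin{proof}
  The sum in Eq.~\eqref{eq:degrees} is at most $\sum_ia_i^2$, and the first two
  distributions have second moments $4\kappa^2$ and $8\kappa^2+2\kappa$. For the
  third, put $\theta=1/(\alpha-1)\in(0,1)$. Then
  $a\min(a,\sqrt m)\le a^{2-\theta}m^{\theta/2}$, and the moment of order
  $2-\theta$ is finite because $2-\theta<1/\theta=\alpha-1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The subquadratic bound for \FB{} follows from the two inequalities in
Eq.~\eqref{eq:key}, which force the number of requested neighbors to grow
geometrically. When this number is prescribed instead, one neighbor search
already gives a subquadratic algorithm, and doubling gives a running time
governed by the degrees of the output.

As in Ref.~\cite{peixoto}, all of these running times are conditional on
hypothesis~\eqref{eq:H}, which we have not proved for NNDescent. The
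degree-dependent bounds also need exact neighbors. We have not tested how well
\Sieve{} recovers the best pairs when the neighbors are only approximate.

\appendix

\section{Ties}\label{app:ties}

Ref.~\cite{peixoto} allows ties between arcs to be broken arbitrarily. Its
pseudocode defines $\cS'$ through $\cD$, as in algorithm~\ref{alg:fb}, while its
proof counts the arcs leaving $\cS'$ as members of $\cD^+$. If $\cS'$ is defined
as the set of nodes whose outgoing arcs all belong to $\cD^+$, then
$k|\cS'|\le2m$ however ties are broken, and our proof of theorem~\ref{thm:main}
applies unchanged.

The definition through $\cD$ does need a consistent rule. Let $d$ be constant,
and let $k=4m/|\cS|$ be an even integer smaller than $|\cS|$. Place the nodes on
a circle, and let $G$ join each one to the nearest $k/2$ on either side. If
$\cD^+$ were allowed to consist of the $2m$ clockwise arcs, we would have
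$\cS'=\cS$, and the recursion could repeat forever.

\section{The exponent $3/2$ is attained}\label{app:tight}

Theorems~6 and~7 of Ref.~\cite{peixoto} state that, for fixed $\kappa$, \FB{}
itself takes time $O(N\log^2N)$ when its output has geometric degrees, and
$O(N^{1+1/[2(\alpha-1)]}\log N)$ when it has Zipf degrees. Their derivation
identifies $\cS'$ with the nodes of degree at least $k$ in the output. However,
each recursive call looks for $m$ pairs within its own set, and pairs that never
reach the output can keep a node in $\cS'$.

\begin{theorem}\label{thm:tight}
  Let $\cA$ be any graph on $\cV$ with $m=N$ edges, at least $5N/8$ nodes of
  positive degree, and at least $120\sqrt N$ nodes of degree four or more. Put
  $d(i,j)=0$ on $\cA$ and $d(i,j)=\max(i,j)$ elsewhere. If \KNN{} is exact, then
  $\FB(N,\cV,d)$ returns $\cA$, and one of its calls to \KNN{} has
  $k^2|\cS|\ge\frac2{15}N^{3/2}$.
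\end{theorem}

\begin{proof}
  At every level the arcs lying on $\cA$ are ranked first and number at most
  $2N$, so they belong to $\cD^+$. If an edge of $\cA$ inside $\cS$ is missed by
  $G$, then all arcs leaving its endpoints lie on $\cA$, so both endpoints pass
  to $\cS'$. Hence every edge of $\cA$ is eventually found, and the output is
  $\cA$.

  The first level has $k=4$. It keeps every node of degree four or more, and by
  Eq.~\eqref{eq:key} it keeps at most $N/2$ nodes. It therefore discards at
  least $N/8$ nodes of positive degree, so at each later level at most $2N-N/8$
  arcs lie on $\cA$.

  Consider a later level with $n=|\cS|\ge120\sqrt N$, and let $\cQ$ consist of
  the $q=\lfloor n/40\rfloor$ smallest nodes of $\cS$. Since $k\le5N/n$, we have
  $k<q$ and $kq\le N/8$. Call a pair of $\cS$ \emph{short} if it belongs to
  $\cA$ or lies inside $\cQ$. Short pairs precede all other pairs of $\cS$, and
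  at most $2N-N/8+kq\le2N$ arcs lie on them, so these arcs are all in $\cD^+$.
  Each node of $\cQ$ is in at least $q-1\ge k$ short pairs, and hence
  $\cQ\subseteq\cS'$.

  The first set with fewer than $120\sqrt N$ nodes thus has at least
  $3\sqrt N-1$ nodes. This is too many for the exhaustive search, so the set is
  passed to \KNN{} with $k^2|\cS|\ge16N^2/|\cS|\ge\frac2{15}N^{3/2}$.
\end{proof}

Even one pass of NNDescent over second neighbors takes $\Omega(k^2|\cS|)$ steps,
so such a run takes time $\Omega(N^{3/2})$. For the geometric distribution of
mean two, the fractions of nodes with degree at least one and at least four are
$2/3$ and $16/81$, so theorem~\ref{thm:tight} applies for large $N$. It applies
likewise to the Zipf distribution of mean two. The two bounds above therefore do
not follow from~\eqref{eq:H} and the output degrees alone, which is why
corollary~\ref{cor:degrees} is stated for \Sieve. The scores in this example are
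adversarial, and it does not conflict with the running times measured in
Ref.~\cite{peixoto}.

\end{document}
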